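\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the asymptotic regularity of convex combinations of firmly nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Sipo\c s's theorem that, in a CAT(0) space, a convex combination $T$ of two mappings with property $(P_2)$ is asymptotically regular as soon as it has a fixed point, and that its iterates $\Delta$-converge if the space is complete. We check directly that $2d(Tx,Ty) \leq d(x,Ty)+d(y,Tx)$, and then use the fact that a bounded convex sequence of real numbers cannot increase. No product space and no theorem on compositions is needed. The same argument replaces the known exponential rate of asymptotic regularity by a quadratic one, whose order is optimal. We also recover the results on averaged projections, with a better rate.
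\end{abstract}

\section{Introduction and preliminaries}

Many algorithms of convex optimization consist in iterating an average of simple mappings, such as projections or resolvents. They make sense whenever one can average two points, and in particular in a geodesic space, where any points $x,y$ are the endpoints $\gamma(0),\gamma(1)$ of a {\it geodesic}, i.e.\ of a path with $d(\gamma(t),\gamma(t'))=|t-t'|d(x,y)$ for all $t,t' \in [0,1]$. Such a space $(X,d)$ is {\it CAT(0)} if, for all $x,y,z \in X$, all geodesics $\gamma$ from $x$ to $y$ and all $t \in [0,1]$,
\begin{equation}
d^2(z,\gamma(t)) \leq (1-t)d^2(z,x) + td^2(z,y) - t(1-t)d^2(x,y). \label{cat}
\end{equation}
The endpoints then determine $\gamma$, and one writes $(1-t)x+ty$ for $\gamma(t)$. The mappings to be averaged will be of the following kind, named in \cite{AriLopNic15}.

\begin{definition}
A mapping $S: X \to X$ has {\em property $(P_2)$} if, for all $x,y \in X$,
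\begin{equation}
2d^2(Sx,Sy) \leq d^2(x,Sy) + d^2(y,Sx) - d^2(x,Sx) - d^2(y,Sy). \label{p2}
\end{equation}
\end{definition}

In CAT(0) spaces this class contains all firmly nonexpansive mappings, and among them the nearest point projections $P_C$ onto nonempty closed convex sets $C$; see \cite{AriLeuLop14,AriLopNic15}. (Whenever we write $P_C$ we assume that nearest points exist, which is automatic if $X$ is complete.)

We write $Fix(T)$ for the set of fixed points of $T: X \to X$, and we call $T$ {\it asymptotically regular} if $d(T^nx,T^{n+1}x) \to 0$ for every $x \in X$. The convergence of the iterates themselves is understood in a weak sense. If $(x_n)$ is a bounded sequence in a complete CAT(0) space, the function $y \mapsto \limsup_n d(y,x_n)$ has exactly one minimizer \cite[Proposition 7]{DhoKirSim06}, the {\it asymptotic center} of $(x_n)$. The sequence {\it $\Delta$-converges} to $q$ if $q$ is the asymptotic center of each of its subsequences. The result that concerns us is due to Sipo\c s.

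\begin{theorem}[cf. {\cite[Theorems 3.1 and 3.4]{Sip18}}]\label{th-sipos}
Suppose that $T_1,T_2$ are self-mappings with property $(P_2)$ of a CAT(0) space $X$, that $\lambda \in (0,1)$, and that $T:=(1-\lambda)T_1+\lambda T_2$ has a fixed point. Then $T$ is asymptotically regular. If $X$ is complete, then every sequence $(T^nx)$ $\Delta$-converges to a fixed point of $T$.
\end{theorem}

Note that $T_1$ and $T_2$ need not share a fixed point. The proof in \cite{Sip18} has two layers. The first makes $X^2$ into a CAT(0) space under a weighted metric, and identifies $T$ with the restriction to the diagonal of a composition of two mappings with property $(P_2)$. The second is the theorem of Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{AriLopNic15} on such compositions. There, nonexpansivity provides the limits $\xi_k=\lim_n d(x_n,x_{n+k})$ along an orbit, and an induction involving two interlaced sequences shows that $\xi_k=k\xi_1$.

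{\it Our aim is to prove Theorem~\ref{th-sipos} directly from the definitions, without either layer.}

In Section~\ref{sec:cc} we show that $T$ satisfies
\begin{equation}
2d(Tx,Ty) \leq d(x,Ty)+d(y,Tx) \quad \text{for all } x,y \in X. \label{key}
\end{equation}
In Section~\ref{sec:ar} we observe that \eqref{key} makes $k \mapsto \limsup_n d(T^nx,T^{n+k}x)$ a convex sequence. As it is bounded, nonnegative and starts at $0$, it vanishes. The entire proof of asymptotic regularity consists of Lemma~\ref{lip}, Proposition~\ref{prop-key} and Theorem~\ref{main}. It quotes no outside result, and does not even use that the mappings are nonexpansive. For $\Delta$-convergence (Theorem~\ref{th-delta}) we need, in addition, only the existence and uniqueness of asymptotic centers.

Inequality \eqref{key} has a history. It is the limiting case of Chatterjea's contractive condition \cite{Cha72}. The work closest to ours is that of Kohlenbach, L\'opez-Acedo and Nicolae, who, refining a computation from \cite{AriLopNic15}, derive it along the orbits of a composition in the proof of \cite[Theorem 3.1]{KohLopNic17}. Proposition~\ref{prop-key} is the counterpart of their computation for convex combinations. That conditions like \eqref{key} imply asymptotic regularity is due to Suzuki \cite[Lemma 11]{Suz14}, and Kohsaka \cite[Lemma 4.6 and Theorem 4.8]{Koh18} used Suzuki's lemma to obtain asymptotic regularity and $\Delta$-convergence from the version of \eqref{key} with squared distances. What we add is the direct verification of \eqref{key} for $T$, which links these two lines of work, and the convexity argument, which takes the place both of Suzuki's lemma and of the inductions in \cite{AriLopNic15,KohLopNic17}.

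The shorter proof also yields better quantitative information. If $x$ is within distance $b$ of a fixed point, then by \cite[Proposition 3.2]{Sip18}, which rests on the proof mining analysis in \cite{KohLopNic17}, one has $d(T^nx,T^{n+1}x) \leq \eps$ as soon as $n$ is at least
$$\Phi_b(\eps):= \left\lceil \frac{2b}{\eps} \right\rceil \cdot \left\lceil \frac{2b\left(1+2^{\lceil 2b/\eps\rceil}\right)}{\eps} \right\rceil + 1.$$
Proposition~\ref{main-rate} lowers this {\it rate of asymptotic regularity} to $\lceil 8b^2/\eps^2 \rceil$. This is smaller for all $b,\eps>0$, since $\Phi_b(\eps) \geq 12b^2/\eps^2+1$.

Finally, Corollaries~\ref{rate-proj} and~\ref{cor-delta} treat averaged projections onto two sets $A$ and $B$. There we write $d(A,B)$ for the infimum of $d$ on $A \times B$, and $S_{A,B}$ for the set of pairs that attain it.

\section{The convex combination of two mappings}\label{sec:cc}

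From here on, $(X,d)$ is a CAT(0) space, $\lambda \in (0,1)$, $\lambda_1:=1-\lambda$ and $\lambda_2:=\lambda$. If $m=\lambda_1z_1+\lambda_2z_2$, then $\sum_i \lambda_i d^2(m,z_i)=\lambda_1\lambda_2d^2(z_1,z_2)$, so \eqref{cat} may be rewritten as
\begin{equation}
d^2(w,m) \leq \sum_{i=1}^2 \lambda_i\left(d^2(w,z_i)-d^2(m,z_i)\right) \quad \text{for all } w \in X. \label{var}
\end{equation}

The first lemma is the classical four-point inequality of Reshetnyak (see, e.g., \cite[Corollary 3]{BerNik08}). We include a standard proof for completeness.

\begin{lemma}\label{lip}
For $u,v \in X$, the function $h_{u,v}(z):=\frac12\left(d^2(z,u)-d^2(z,v)\right)$ is $d(u,v)$-Lipschitz.
\end{lemma}

\begin{proof}
Let $z,w \in X$, $t \in (0,1)$ and $m:=(1-t)z+tu$. Using \eqref{cat} on the geodesic from $w$ to $v$, and then twice on the one from $z$ to $u$, we get
\begin{align*}
t(1-t)d^2(w,v) &\leq (1-t)d^2(m,w)+td^2(m,v)\\
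&\leq (1-t)^2d^2(z,w)+t^2d^2(u,v)+t(1-t)\left(d^2(w,u)+d^2(z,v)-d^2(z,u)\right).
\end{align*}
That is, $2(h_{u,v}(z)-h_{u,v}(w)) \leq \frac{1-t}{t}d^2(z,w)+\frac{t}{1-t}d^2(u,v)$. The infimum over $t$ of the right hand side is $2d(u,v)d(z,w)$.
\end{proof}

\begin{proposition}\label{prop-key}
If $T_1,T_2: X \to X$ have property $(P_2)$, then $T:=(1-\lambda)T_1+\lambda T_2$ satisfies \eqref{key}.
\end{proposition}

\begin{proof}
Fix $x,y \in X$ and put $s:=d(x,Ty)+d(y,Tx)$, $\delta_i:=d(T_ix,T_iy)$ and $h_i:=h_{T_ix,T_iy}$. Averaging the instances $(m,w)=(Tx,Ty)$ and $(m,w)=(Ty,Tx)$ of \eqref{var} gives
\begin{equation}
d^2(Tx,Ty) \leq \sum_{i=1}^2 \lambda_i\left(h_i(Ty)-h_i(Tx)\right). \label{lower}
\end{equation}
Property $(P_2)$ for $T_i$ says exactly that $h_i(x)-h_i(y) \leq -\delta_i^2$. As $h_i$ is $\delta_i$-Lipschitz, replacing $Ty$ by $x$ and $Tx$ by $y$ costs at most $\delta_i s$, and so
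$$h_i(Ty)-h_i(Tx) \leq h_i(x)-h_i(y)+\delta_is \leq \delta_i(s-\delta_i) \leq \frac{s^2}4.$$
Hence $d(Tx,Ty) \leq s/2$.
\end{proof}

This is all the geometry that Theorem~\ref{th-sipos} requires. The next lemma serves only for the corollaries on projections. It is the analogue for averages of an inequality for alternating resolvents due to Banert \cite[proof of Theorem 1]{Ban14}.

\begin{lemma}\label{descent}
Let $A,B \subseteq X$ be nonempty, closed and convex, and let $T:=(1-\lambda)P_A+\lambda P_B$. If $a \in A$, $b \in B$ and $u:=(1-\lambda)a+\lambda b$, then, for all $x \in X$,
$$\lambda(1-\lambda)\left(d^2(P_Ax,P_Bx)-d^2(a,b)\right) \leq d^2(x,u)-d^2(Tx,u).$$
\end{lemma}

\begin{proof}
Put $h:=h_{P_Ax,a}$ and $\delta:=d(P_Ax,a)$. Property $(P_2)$ for $P_A$, at the points $x$ and $a=P_Aa$, says that $2h(x) \leq -\delta^2$. By Lemma~\ref{lip}, $2h(u) \leq 2\delta d(x,u)-\delta^2 \leq d^2(x,u)$, i.e.
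$$d^2(u,P_Ax) \leq d^2(u,a)+d^2(x,u).$$
The same holds for $B$ and $b$. Therefore, by \eqref{cat},
\begin{align*}
d^2(u,Tx)+\lambda(1-\lambda)d^2(P_Ax,P_Bx) &\leq (1-\lambda)d^2(u,P_Ax)+\lambda d^2(u,P_Bx)\\
&\leq \lambda(1-\lambda)d^2(a,b)+d^2(x,u). \qedhere
\end{align*}
\end{proof}

\section{Asymptotic results}\label{sec:ar}

Asymptotic regularity comes first, then its quantitative forms, and then $\Delta$-convergence.

\begin{theorem}\label{main}
If $T_1,T_2: X \to X$ have property $(P_2)$ and $T:=(1-\lambda)T_1+\lambda T_2$ has a fixed point, then $T$ is asymptotically regular.
\end{theorem}

\begin{proof}
Let $x \in X$ and $x_n:=T^nx$. Applying \eqref{key} to $x_n$ and any $p \in Fix(T)$, we get
\begin{equation}
d(x_{n+1},p) \leq d(x_n,p), \label{fejer}
\end{equation}
so $(x_n)$ is bounded. Applying it to $x_{n-1}$ and $x_{n+k-1}$, where $n,k \geq 1$, we get
\begin{equation}
2d(x_n,x_{n+k}) \leq d(x_n,x_{n+k-1})+d(x_{n-1},x_{n+k}). \label{orbit}
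\end{equation}
Thus the bounded sequence $L_k:=\limsup_n d(x_n,x_{n+k})$ is convex: $2L_k \leq L_{k-1}+L_{k+1}$. Since $L_0=0$, it follows that $kL_1 \leq L_k$ for all $k$, which forces $L_1=0$.
\end{proof}

To obtain a rate, it is enough to replace the upper limits by finite sums.

\begin{proposition}\label{main-rate}
In the setting of Theorem~\ref{main}, let $p \in Fix(T)$, $b>0$ and $d(x,p) \leq b$. Then $d(T^Nx,T^{N+1}x) \leq b\sqrt{8/N}$ for all $N \geq 1$. In particular,
$$\forall \eps>0\ \forall N \geq \left\lceil \frac{8b^2}{\eps^2} \right\rceil\ d(T^Nx,T^{N+1}x) \leq \eps.$$
\end{proposition}

\begin{proof}
With $x_n:=T^nx$, put $a_{n,k}:=\sup_{m \geq n} d(x_m,x_{m+k})$ and $S_k:=\sum_{n=1}^N a_{n,k}$. By \eqref{fejer}, $a_{n,k} \leq 2b$. By \eqref{orbit}, $2a_{n,k} \leq a_{n,k-1}+a_{n-1,k+1}$ for $n,k \geq 1$, and summing over $n$ gives
$$2S_k \leq S_{k-1}+S_{k+1}+2b.$$
So the sequence $k \mapsto S_k+bk(k-1)$ is convex, and it vanishes at $0$. Hence, for all $k \geq 1$,
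$$kN d(x_N,x_{N+1}) \leq kS_1 \leq S_k+bk(k-1) \leq 2bN+bk(k-1).$$
Now divide by $kN$ and take $k:=\lceil \sqrt{2N} \rceil$.
\end{proof}

The order $1/\sqrt N$ cannot be improved, even in the Euclidean plane $\mathbb{C}$. The mapping $T_1z=T_2z:=(\cos\theta) e^{i\theta}z$ satisfies \eqref{p2} with equality and fixes $0$. For $|x|=b$ and $\sin^2\theta=1/(N+1)$ we have $|T^Nx-T^{N+1}x|=b|\cos^N\theta\sin\theta| \geq b/\sqrt{e(N+1)}$.

For projections, one also wants to know how quickly the distance between the two sets is approached.

\begin{corollary}\label{rate-proj}
Let $A$, $B$ and $T$ be as in Lemma~\ref{descent} and put $r:=d(A,B)$. Suppose that $(x^*,y^*) \in S_{A,B}$, $u^*:=(1-\lambda)x^*+\lambda y^*$ and $d(x,u^*) \leq M$. Then the sequence $g_n:=d(P_AT^nx,P_BT^nx)$ is nonincreasing, and
$$\forall \eps>0\ \forall n \geq \left\lfloor \frac{M^2}{\eps^2\lambda(1-\lambda)} \right\rfloor\ g_n \leq r+\eps.$$
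\end{corollary}

\begin{proof}
Put $x_n:=T^nx$. Lemma~\ref{descent} at the point $x_{n+1}$, with the pair $(P_Ax_n,P_Bx_n)$ and hence with $u=x_{n+1}$, shows that $g_{n+1} \leq g_n$. Using the lemma at $x_0,\ldots,x_n$ with the pair $(x^*,y^*)$ and summing, we obtain $\lambda(1-\lambda)(n+1)(g_n^2-r^2) \leq M^2$. For $n$ as stated, this gives $g_n^2 \leq r^2+\eps^2$.
\end{proof}

This implies the rate $\lfloor 64M^2b/(\eps^4\lambda(1-\lambda)) \rfloor+2$ of \cite[Corollary 3.3]{Sip18}, in which $b \geq g_0^2$. Indeed, ours is smaller if $b>\eps^2$, and otherwise $g_n \leq g_0 \leq \eps$ for all $n$.

We turn to the second half of Theorem~\ref{th-sipos}. The argument is the usual one with asymptotic centers; compare \cite[Section 4]{Koh18}.

\begin{theorem}\label{th-delta}
In the setting of Theorem~\ref{main}, suppose that $X$ is complete. Then, for every $x \in X$, the sequence $(T^nx)$ $\Delta$-converges to a fixed point of $T$.
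\end{theorem}

\begin{proof}
Let $q$ be the asymptotic center of the bounded sequence $x_n:=T^nx$. Let $c$ be that of an arbitrary subsequence $(x_{n_j})$, i.e.\ the unique minimizer of $\rho(y):=\limsup_j d(y,x_{n_j})$. By Theorem~\ref{main}, we also have $\rho(y)=\limsup_j d(y,Tx_{n_j})$. So \eqref{key}, applied to $c$ and $x_{n_j}$, gives $2\rho(Tc) \leq \rho(c)+\rho(Tc)$, whence $Tc=c$. By \eqref{fejer}, $(d(c,x_n))$ converges, and therefore
$$\rho(q) \leq \limsup_{n \to \infty} d(q,x_n) \leq \lim_{n \to \infty} d(c,x_n)=\rho(c).$$
Thus $q=c \in Fix(T)$.
\end{proof}

\begin{corollary}[cf. {\cite[Corollary 3.5]{Sip18}}]\label{cor-delta}
Let $X$ be complete, let $A$, $B$ and $T$ be as in Lemma~\ref{descent}, and suppose that $S_{A,B} \neq \emptyset$. Then every sequence $(T^nx)$ $\Delta$-converges to a point of the form $(1-\lambda)a+\lambda b$ with $(a,b) \in S_{A,B}$.
\end{corollary}

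\begin{proof}
We use Lemma~\ref{descent} with a pair $(x^*,y^*) \in S_{A,B}$ and $u^*:=(1-\lambda)x^*+\lambda y^*$. At the point $u^*$ it gives $0 \leq -d^2(Tu^*,u^*)$, so $T$ has a fixed point. By Theorem~\ref{th-delta}, $(T^nx)$ $\Delta$-converges to some $q=Tq=(1-\lambda)P_Aq+\lambda P_Bq$. At the point $q$ the lemma gives $d(P_Aq,P_Bq) \leq d(x^*,y^*)$, so $(P_Aq,P_Bq) \in S_{A,B}$.
\end{proof}

We close with two remarks. First, the proofs of Theorem~\ref{main}, Proposition~\ref{main-rate} and Theorem~\ref{th-delta} use nothing about $T$ beyond \eqref{key} and the existence of a fixed point. They therefore cover $T:=T_2 \circ T_1$ as well: property $(P_2)$ for $T_2$ says that $d^2(Tx,Ty) \leq h_1(Ty)-h_1(Tx)$, and this can replace \eqref{lower}. So the exponential rate of \cite[Theorem 3.1]{KohLopNic17} also becomes quadratic.

Second, one might hope to argue as in Hilbert spaces, by showing that the convex combination itself has property $(P_2)$. Whether this is so was left open in \cite{Sip18}. It fails even for projections. Let $W:=\{(s,t) \in \R^2 \mid t \geq |s|\}$, and let $X$ be obtained by gluing $W \times [0,\infty) \subseteq \R^3$ to $\R^2$ along $W=W \times \{0\}$. Two CAT(0) spaces glued along a complete convex subset form a CAT(0) space \cite[Theorem II.11.1]{BriHae99}, so $X$ is CAT(0). Take
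$$A:=\{-1\} \times \R, \quad B:=\{1\} \times \R, \quad T:=\tfrac12P_A+\tfrac12P_B, \quad p:=(0,0), \quad x:=(0,0,\sqrt2).$$
For $w=(s,t) \in W$ we have $d^2(x,w) \geq 2s^2+2 \geq (1+s)^2$, while the distance from $w$ to $B$ is $|1-s|$. Every path from $x$ to $B$ meets $W$, so its length is at least $2=d(x,(1,1))$. Hence $P_Bx=(1,1)$ and, symmetrically, $P_Ax=(-1,1)$. Thus $Tx=(0,1)$ and $Tp=p$, and \eqref{p2} for $T$ at $x$ and $p$ would read $2 \leq 2+1-3-0$. In particular, $T$ is not firmly nonexpansive either.

\end{document}
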